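# Index–Probe Trade-offs for Approximate $W_p$ Optimal Transport in a Preprocessed Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $(X,\mathsf d)$ be an $n$-point metric space. Agarwal, Chubet, Raghvendra and Yao compress $X$ into a flow network of size $\tilde O(n^{3/2})$, from which a $(4+\varepsilon)$-approximate $W_p$ transport plan between any two distributions can be computed. We ask how far this can be improved by an algorithm that stores an $s$-bit index and may also look up $q$ distances per query.

For every $p\in[1,\infty]$ and every factor below $5$, we prove the unconditional lower bound $s^3q=\Omega(n^5)$ for $n\le s\le cn^{3/2}$, where $c>0$ is a constant. For fixed finite $p$, polynomially bounded spread and mass precision, and unrestricted computation, we match this bound up to polylogarithmic factors for $s\le n^{5/4}$, with factor $3+\varepsilon$. In that setting the optimal value of $s+q$ is $\tilde\Theta(n^{5/4})$ for every factor in $(3,5)$. For $k\ge2$, every factor below $2k+1$ requires $s+q=\Omega(n^{1+1/(3k-2)})$. Under the same assumptions on $p$, spread and masses, a variant with polynomial preprocessing achieves factor $3+\varepsilon$ with index size and query time $\tilde O(n^{4/3})$.

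## 1 Introduction

Let $(X,\mathsf d)$ be a metric space on $n$ points, and let $\mu,\nu$ be probability distributions on $X$. A *transport plan* is a function $\sigma\colon X\times X\to\mathbb R_{\ge0}$ with marginals $\mu$ and $\nu$. Its cost is
$$w_p(\sigma)=\Big(\sum_{a,b}\sigma(a,b)\,\mathsf d(a,b)^p\Big)^{1/p}\quad(1\le p<\infty),\qquad w_\infty(\sigma)=\max_{\sigma(a,b)>0}\mathsf d(a,b).$$
The minimum cost is $W_p(\mu,\nu)$, and $\sigma$ is *$\alpha$-approximate* if $w_p(\sigma)\le\alpha W_p(\mu,\nu)$.

Often the metric is fixed and only the distributions vary. An *$(s,q)$-scheme* preprocesses the metric into an *index* of $s$ bits. Given a query $(\mu,\nu)$, it reads the index for free, *probes* at most $q$ distances, and outputs a plan. The two phases may share randomness and may use unlimited computation. The scheme has *factor $\alpha$* if, for every metric and query, the plan is $\alpha$-approximate with probability at least $1/2$. Every data structure with $s$ bits of space, query time $q$ and unit-cost access to distances is such a scheme.

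**Related work.** Without preprocessing, every constant factor requires $\Omega(n^2)$ probes (Bădoiu et al., 2005). Lahn et al. (2025) obtained factor $O(\log n)$ in near-quadratic time for constant $p$. Agarwal et al. (2026) obtained factor $4+\varepsilon$ for all $p\in[1,\infty]$. Their network depends only on the metric, so for polynomial spread it is an $(\tilde O(n^{3/2}),0)$-scheme. Their $k$-level version has factor $(4+\varepsilon)(k-1)$ and size $\tilde O(n^{1+1/k})$. Their hardness result is conditional and concerns factors below $2$.

Distance oracles achieve stretch $2k-1$ with size $\tilde O(n^{1+1/k})$, which is optimal under Erdős's girth conjecture (Thorup and Zwick, 2005). That lower bound disappears once probes are allowed, since one probe answers a distance query. Andoni et al. (2026) use girth to bound the probes needed to construct a spanner, without an index.

Our model is that of systematic data structures (Gál and Miltersen, 2007). The closest earlier result is by Chakraborty et al. (2018). Building on Larsen and Williams (2017), they proved $sq=\Omega(n^3)$ for Boolean matrix–vector products, and nearly matched it at $s\approx n^{3/2}$. Garg et al. (2026) prove systematic lower bounds for $(2-\varepsilon)$-approximate shortest paths. A Boolean matrix naturally encodes the distances $1$ and $3$, so its hardness covers only factors below $3$. We know of no earlier trade-off for transport at larger factors.

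**Our results.** Call $g$ *admissible for $k$* if, for every $D\ge2$, there is a $D$-regular bipartite graph of girth at least $2k+2$ on $O(D^g)$ vertices.

- For $k\in\{1,2,3,5\}$, the value $g=k$ is admissible. The graphs come from complete bipartite graphs, projective planes, and generalized quadrangles and hexagons (Benson, 1966).
- For every $k\ge2$, the value $g=\lfloor 3k/2\rfloor-1$ is admissible (Lazebnik et al., 1995).

In both cases, degrees not covered by the constructions are obtained by deleting perfect matchings. The regular form of the girth conjecture says that $g=k$ is always admissible.

**Theorem 1.1.** *Fix $k\ge1$, a factor $1\le\alpha<2k+1$, and $g$ admissible for $k$. There is $c>0$ such that, for every $p\in[1,\infty]$, every $(s,q)$-scheme with factor $\alpha$ and $n\le s\le cn^{1+1/g}$ satisfies*
$$s^{2g-1}q=\Omega(n^{2g+1}).$$
*In particular, every scheme with factor $\alpha$ has $s+q=\Omega(n^{1+1/(2g)})$. This holds even if all nonzero distances are integers in $[1,2k+2]$ and $\mu,\nu$ are uniform on their supports.*

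For $k=2$ the theorem gives $s^3q=\Omega(n^5)$. Thus the size $n^{3/2}$ of Agarwal et al. is necessary at factor $4+\varepsilon$ when $q=0$, and no use of probes brings $s+q$ below order $n^{5/4}$. The case $k=1$ is the transport analogue of the bound of Chakraborty et al.

For the upper bounds, we assume that nonzero distances lie in $[1,\Delta]$ and masses are multiples of $1/U$, with $\Delta,U\le n^{O(1)}$. The notation $\tilde O$ hides polylogarithmic factors in $n$, which depend on $p$ and $\varepsilon$.

**Theorem 1.2.** *Fix $p<\infty$ and $\varepsilon>0$. Under these assumptions, there are schemes with success probability at least $1-1/n$ and*

1. *factor $3+\varepsilon$, $s=\tilde O(nr)$ and $q=\tilde O(n^2/r^3)$, for every $1\le r\le n^{1/4}$;*
2. *factor $1+\varepsilon$, $s=\tilde O(nr)$ and $q=\tilde O(n^2/r)$, for every $1\le r\le n$.*

Both parts match Theorem 1.1 up to polylogarithmic factors. So, for fixed finite $p$ and under these assumptions, the optimal $s+q$ is $\tilde\Theta(n^{5/4})$ for every factor in $(3,5)$ and $\tilde\Theta(n^{3/2})$ for every factor in $(1,3)$.

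The preprocessing in Theorem 1.2 is not efficient. Omitting its one expensive step gives the following.

**Theorem 1.3.** *Fix $p<\infty$ and $\varepsilon>0$. Under the same assumptions, an index of size $\tilde O(n^{4/3})$ can be built in polynomial time such that, given unit-cost access to distances, each query is answered with factor $3+\varepsilon$ in $\tilde O(n^{4/3})$ time, with probability at least $1-1/n$.*

At this size the network of Agarwal et al. has factor $8+\varepsilon$. Unlike ours, however, their construction takes only quadratic time and covers $p=\infty$.

## 2 A Lower Bound from Lifts of High-Girth Graphs

In this section, we prove Theorem 1.1. We hide random matchings along the edges of a high-girth graph. Any good plan must find many of the hidden edges, and each probe reveals little about them.

### 2.1 The metric

Let $G$ be a $D$-regular bipartite graph of girth at least $2k+2$, with sides $V_1,V_2$ of size $N$. Replace each vertex $v$ by a *fiber* $F_v$ of $\beta$ points. Replace each edge $uv$ by an independent, uniformly random perfect matching between $F_u$ and $F_v$. The result is a random lift of $G$ (Amit and Linial, 2002). We call its $M=ND\beta$ edges *links*, and let $X$ be the union of the fibers.

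In the shortest-path metric of the lift, one distance depends on many paths, so a single probe can exclude many links. We instead define a metric in which every distance depends on at most one path.

For $x\in F_u$ and $y\in F_v$, let $j(x,y)=\min\{\operatorname{dist}_G(u,v),k+1\}$. If $j(x,y)\le k$, the shortest $u$–$v$ path in $G$ is unique. In that case, call $x,y$ *aligned* if following the links over this path from $x$ leads to $y$. Pairs with $j(x,y)=k+1$ are not aligned. Define
$$\mathsf d(x,y)=\begin{cases}j(x,y)&\text{if $x,y$ are aligned,}\\ 2k+2-j(x,y)&\text{otherwise.}\end{cases}$$

**Lemma 2.1.** *The function $\mathsf d$ is a metric.*

*Proof.* It is symmetric and vanishes exactly on the diagonal. Also $\mathsf d\ge j$, and $j$ satisfies the triangle inequality. Fix $x,y,z$. If $x,z$ are aligned, then
$$\mathsf d(x,z)=j(x,z)\le j(x,y)+j(y,z)\le\mathsf d(x,y)+\mathsf d(y,z).$$

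Suppose $x,z$ are not aligned. If $x,y$ are not aligned either, then
$$\mathsf d(x,y)+\mathsf d(y,z)\ge 2k+2-j(x,y)+j(y,z)\ge 2k+2-j(x,z)=\mathsf d(x,z).$$
The case in which $y,z$ are not aligned is symmetric.

Finally, let both $x,y$ and $y,z$ be aligned. A violation would mean $j(x,y)+j(y,z)+j(x,z)\le2k+1$. This forces $j(x,z)\le k$, since $j(x,z)\le j(x,y)+j(y,z)$. The three shortest paths in $G$ then have fewer edges in total than the girth, so their union is a tree. The links over a tree form $\beta$ disjoint copies of it, and $x,y,z$ lie in the same copy. Hence $x,z$ are aligned, a contradiction. $\square$

**The queries.** For $v\in V_2$, let $\nu_v$ be uniform on $F_v$, and let $\mu_v$ be uniform on the $D$ fibers adjacent to $F_v$. Set $\gamma=(2k+1-\alpha)/(2k)>0$.

**Lemma 2.2.** *Every $\alpha$-approximate plan for $(\mu_v,\nu_v)$ puts mass at least $\gamma$ on links.*

*Proof.* A pair in the product of the two supports has distance $1$ if it is a link, and $2k+1$ otherwise. Sending every source point along its link into $F_v$ is a plan, so $W_p(\mu_v,\nu_v)=1$. If $\sigma$ puts mass $m$ on links, then $m+(1-m)(2k+1)=w_1(\sigma)\le w_p(\sigma)\le\alpha$. $\square$

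### 2.2 Counting probes

Call a probe $(x,y)$ *positive* if $1\le j(x,y)\le k$ and $x,y$ are aligned. The answer to a probe is determined by the pair and by whether it is positive. After a positive probe, we declare the at most $k$ links on its path *exposed*. A positive probe is *fresh* if it exposes a new link.

As in Chakraborty et al. (2018), we describe an execution by the positions of its informative probes. Here we must also pay for the unknown interior points of each path.

**Lemma 2.3.** *A deterministic algorithm that makes $Q$ probes and has no index makes at least $J$ fresh probes with probability at most*
$$\left(\frac{\mathrm e\,4^kQ}{J\beta}\right)^J.$$

*Proof.* Fix the positions of the first $J$ fresh probes, in one of at most $\binom QJ\le(\mathrm eQ/J)^J$ ways. A probe that is not fresh is positive exactly when its endpoints are joined by exposed links over the shortest path in $G$. Hence the paths of the earlier fresh probes determine the execution up to the next fresh probe $(x,y)$.

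There are at most $\binom ki\beta^{i-1}$ possible paths for $(x,y)$ with exactly $i\ge1$ new links. To see this, choose which steps are new and walk from $x$. Steps along exposed links are forced. Each new step except the last has at most $\beta$ choices. The endpoint of the last new step is forced by walking back from $y$ along exposed links.

For $m\le\beta$ we have $\beta(\beta-1)\cdots(\beta-m+1)\ge(\beta/\mathrm e)^m$. So any $m$ specified pairs are all links with probability at most $(\mathrm e/\beta)^m$. Now sum this bound over all possible sequences of $J$ paths. Each fresh probe contributes a factor of at most
$$\sum_{i=1}^k\binom ki\beta^{i-1}\Big(\frac{\mathrm e}\beta\Big)^i\le\frac{4^k}\beta.\qquad\square$$

*Proof of Theorem 1.1.* Set
$$c_0=\frac{\gamma}{16\,\mathrm e\,k4^k},\qquad D=\Big\lceil\frac{32ks}{\gamma n}\Big\rceil.$$
Choose $G$ with $N=O(D^g)$, and let $\beta=\lfloor n/(2N)\rfloor$. If $c$ is small enough, then $\beta\ge1/c_0$ and $s>\log_2(4/\gamma)$. Pad $X$ to $n$ points with points at distance $2k+2$ from all others. Note that $M\ge nD/4$.

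Suppose $q\le c_0D\beta^2$. Run the scheme on all $N$ queries. After query $v$, for each $a$ in the support of $\mu_v$, draw $b$ with probability $\sigma(a,b)/\mu_v(a)$ and probe $(a,b)$. If the output is not a plan, choose $b\in F_v$ arbitrarily. This procedure makes at most $Q=N(q+D\beta)$ probes.

By Lemma 2.2, the added probes hit at least $\gamma M/2$ links in expectation. These links are distinct, and there are at most $M$ of them. So at least $\gamma M/4$ links are exposed with probability at least $\gamma/4$. Fix all randomness other than the lift so that this remains true. With probability at least $\gamma/4$, the number of fresh probes is then at least
$$J=\lceil\gamma M/(4k)\rceil\ge2s.$$

On the other hand, each of the $2^s$ values of the index defines a deterministic algorithm, which we cut off after $Q$ probes. Moreover,
$$\frac{\mathrm e\,4^kQ}{J\beta}\le\frac1{4c_0}\Big(\frac q{D\beta^2}+\frac1\beta\Big)\le\frac12 .$$
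Lemma 2.3 and a union bound give $\gamma/4\le2^{s-J}\le2^{-s}$, a contradiction.

Therefore $q>c_0D\beta^2=\Omega(n^2/D^{2g-1})$, and $D=O(s/n)$ gives the trade-off. The bound on $s+q$ follows, after padding the index to $n$ bits if necessary. $\square$

## 3 Maximal Flows with Few Probes

In this section, we solve a single-scale problem. Fix $Y\subseteq X$ with $|Y|=m$, a scale $\delta>0$, and an integer $r\ge1$. A pair is *close* if its distance is at most $\delta$.

Given supplies and demands $x,y\in\mathbb R^Y_{\ge0}$, a *$t$-flow* moves mass only between pairs at distance at most $t\delta$, and has marginals at most $x$ and $y$. It is *maximal* if, for every close pair $(a,b)$, the supply at $a$ or the demand at $b$ is exhausted.

We build flows by *pushes*. A push on $(a,b)$ moves as much of the remaining mass as possible. Every nonzero push exhausts an endpoint, so there are at most $2m$ of them.

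**Lemma 3.1.** *There are indices of $\tilde O(mr)$ bits that compute, for each input $(x,y)$ and with high probability in $n$:*

- *(a) a maximal $1$-flow with $\tilde O(m^2/r)$ probes;*
- *(b) a maximal $3$-flow with $\tilde O(m^2/r^3+mr)$ probes;*
- *(c) a maximal $3$-flow in $\tilde O(m^2/r^2+mr)$ time, after polynomial preprocessing.*

### 3.1 Storing expensive executions

A *test* asks whether a given distance is at most a given threshold. Consider a deterministic procedure on the fixed metric, and a set $\mathcal R$ of tests. A *certificate* of an execution is a self-delimiting string that determines, without probes, which tests in $\mathcal R$ it makes and their outcomes. The next lemma abstracts the preprocessing of Larsen and Williams (2017) and Chakraborty et al. (2018).

**Lemma 3.2.** *For every $\theta>0$ there is an index of at most $|\mathcal R|/\theta$ bits with which any execution that has an $\ell$-bit certificate needs at most $\theta\ell$ probes for its tests in $\mathcal R$.*

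*Proof.* Call a test known if its outcome is given by a stored certificate. While some execution with an $\ell$-bit certificate makes more than $\theta\ell$ distinct unknown tests, store that certificate. Each stored bit makes more than $\theta$ new tests known, so at most $|\mathcal R|/\theta$ bits are stored. At query time, probe only the unknown tests. $\square$

*Proof of Lemma 3.1(a).* Scan all $m^2$ pairs in a fixed order. Whenever both endpoints have mass left, test the pair, and push if it is close. A certificate consists of the initial supports and the list of pushes, each with the endpoints it exhausts. It has $O(m\log n)$ bits. Apply Lemma 3.2 with $\theta=m/r$. $\square$

### 3.2 A degree-capped spanner

We stop the greedy spanner construction (Althöfer et al., 1993) once degrees reach $r$. Start with an empty graph $H$ on $Y$, and scan the close pairs. Add $ab$ if no path of at most three edges joins $a$ and $b$, and at least one of them has degree below $r$.

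Charging each edge to such an endpoint shows that $H$ has at most $mr$ edges. By construction it has no $4$-cycle. Call a point *rich* if its degree is at least $r$. Every close pair is either joined by a path of at most three edges, or has two rich endpoints.

Two distinct points are *siblings* if they have a common neighbor in $H$.

**Lemma 3.3.** *Every set $S$ of at least $4m/r$ rich points contains a point with at least $\frac34|S|r^2/m$ siblings in $S$.*

We also use landmarks, in the manner of Thorup and Zwick (2005). Greedy set cover gives a set $\Lambda$ of $\tilde O(m/r)$ points such that every rich $b$ has a neighbor $\lambda(b)\in\Lambda$. We store $H$ and $\lambda$.

Finally, we need random sets with short descriptions.

**Lemma 3.4.** *For $\tau\ge2$ there is a random set $R\subseteq Y$ that meets any fixed set of at least $\tau$ points with high probability. It is described by $O(\log^2n)$ bits, has size $\tilde O(m/\tau)$, and can be listed in time $\tilde O(1+m/\tau)$.*

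Both lemmas are proved in Appendix A.1.

### 3.3 Computing a maximal 3-flow

First push on pairs joined by at most three edges of $H$, until no such pair has mass left at both ends. This needs no probes. Let $S$ and $T$ be the rich points with supply and demand left, respectively. Exhausted points are always removed from these sets. We maintain the following invariant:

$$\text{every close pair with mass left at both ends lies in }S\times T.\tag{I}$$

**Halving the sets.** We run one stage for each $z=m,m/2,m/4,\dots$ with $z\ge8m/r$. A stage starts with $|S|,|T|\le z$. Let $\tau=zr^2/(4m)\ge2$. For each $b\in Y$, the index holds an independent set $R_b$ from Lemma 3.4.

The points $b\in T$ take turns. Let $S_b$ be the set $S$ at the start of $b$'s turn. For each $a'\in R_b\cap S_b$, as long as $b$ has demand left, do the following.

1. Test whether $\mathsf d(a',b)\le3\delta$. If not, move to the next $a'$.
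2. Push on $(a',b)$.
3. If $b$ still has demand, probe $\mathsf d(c,b)$ for every neighbor $c$ of $a'$ in $H$. Whenever $\mathsf d(c,b)\le2\delta$, push on $(a,b)$ for all neighbors $a\in S$ of $c$.

All these pushes have length at most $3\delta$. After the last turn, discard every point that has at least $\tau$ siblings in the current set $S$.

**Lemma 3.5.** *After the discarding step, $|S|\le z/2$. With high probability, (I) is preserved.*

*Proof.* If $|S|>z/2$, then Lemma 3.3 gives a remaining point with more than $\frac38zr^2/m>\tau$ siblings in $S$. Such a point would have been discarded.

Now fix a close pair $(a,b)\in S\times T$, and condition on the execution before $b$'s turn. If $a$ has fewer than $\tau$ siblings in $S_b$, it is not discarded. Otherwise, with high probability $R_b$ contains one of these siblings, say $a'$, with common neighbor $c$. Then $\mathsf d(c,b)\le2\delta$ and $\mathsf d(a',b)\le3\delta$. Unless $a$ or $b$ is exhausted first, Step 3 pushes on $(a,b)$. In every case one of them ends up exhausted. A union bound over the pairs completes the proof. $\square$

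The stage finishes by repeating the procedure with the roles of $S$ and $T$ exchanged, using independent sets. Afterwards $|S|,|T|\le z/2$.

**The final step.** After the last stage, $|S|,|T|<8m/r$. For each $a\in S$, scan the landmarks while $a$ has supply. If a landmark $c$ equals $\lambda(b)$ for some $b\in T$, test whether $\mathsf d(a,c)\le2\delta$. If so, push on $(a,b)$ for all such $b$.

These pushes have length at most $3\delta$. A close pair $(a,b)\in S\times T$ satisfies $\mathsf d(a,\lambda(b))\le2\delta$, so by (I) the resulting flow is maximal.

*Proof of Lemma 3.1(b).* There are $O(\log r)$ stages. Consider one half of a stage.

Step 3 is reached for $a'$ only when $a'$ is exhausted, and then $a'$ belongs to no later $S_b$. So Step 3 makes at most $\sum_{a'}\deg_H(a')\le2mr$ probes in total.

The tests of Step 1 belong to a fixed set of size
$$\sum_b|R_b|=\tilde O\big(m^3/(zr^2)\big).$$
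At most $2z$ of them succeed, because each success exhausts $b$ or leaves $a'$ exhausted. A certificate lists $S$, $T$, the successful tests, and the points exhausted after each of them. It has $O(z\log n)$ bits. Lemma 3.2 with $\theta=m^2/(zr^3)$ gives an index of $\tilde O(mr)$ bits and $\tilde O(m^2/r^3)$ probes.

The tests of the final step belong to $Y\times\Lambda$, which has size $\tilde O(m^2/r)$. The sets $S,T$ and the pushes, with the endpoints they exhaust, form a certificate of $O((m/r)\log n)$ bits. Lemma 3.2 with $\theta=m/r^2$ gives the same bounds. $\square$

Part (c) runs the same algorithm without Lemma 3.2; see Appendix A.1.

## 4 From Maximal Flows to $W_p$

In this section, we reduce $(t+\varepsilon)$-approximate transport, for $t\in\{1,3\}$, to polylogarithmically many rounds of maximal $t$-flow computations. As in Sherman (2017), a coarse approximation controls the width of an iterative method. Beretta et al. (2025) give a related reduction, from earth mover's distance in normed spaces to closest pair.

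### 4.1 Clusters and allocations

Choose $O(\log n)$ scales $\delta$ covering $[1,\Delta]$, with consecutive ratios at most $1+\varepsilon$. Let $K=2\log_2n+2$. The next lemma is the ball-growing argument of Awerbuch and Peleg (1990).

**Lemma 4.1.** *For each scale $\delta$ there is a family of clusters, of total size at most $2n$ and diameter at most $K\delta$, such that every pair at distance at most $\delta$ lies in a common cluster.*

Write $\delta_C$ for the scale of a cluster $C$. Add every singleton as a cluster of scale $0$. We store the clusters, and apply Lemma 3.1 to each cluster of positive scale.

Within a cluster, maximal flows give a nearly maximum flow together with a dual solution. The method is a fractional version of the auction of Assadi et al. (2021). We write $|f|$ for the total mass of $f$.

**Lemma 4.2.** *Let $x,y\in\mathbb R^C_{\ge0}$ each have total mass $Z$, and let $L\ge1$ be an integer. With at most $L^3$ maximal $t$-flow computations, one can find a $t$-flow $f$ and vectors $h,h'\in[0,1]^C$ such that*
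$$h(a)+h'(b)\ge1\ \text{ for every close pair }(a,b),\qquad\langle h,x\rangle+\langle h',y\rangle\le|f|+2Z/L.$$

Both lemmas are proved in Appendix A.2.

An *allocation* $\omega$ assigns to each cluster $C$ vectors $x_C,y_C\in\mathbb R_{\ge0}^C$ of equal total mass $Z_C$, such that $\sum_Cx_C=\mu$ and $\sum_Cy_C=\nu$. Define
$$\operatorname{cost}(\omega)=\sum_C\delta_C^pZ_C.$$
Allocations are flows in a network with $\tilde O(n)$ edges and one middle node per cluster, similar to that of Agarwal et al. (2026).

Let $W=W_p(\mu,\nu)$, and assume $\mu\ne\nu$. Assign each pair of an optimal plan to a common cluster at the smallest scale that is at least its distance. This gives an allocation $\omega^*$ with $\operatorname{cost}(\omega^*)\le(1+\varepsilon)^pW^p$, in which each $x^*_C$ can be sent to $y^*_C$ along close pairs. Conversely, every allocation $\omega$ yields a plan with $w_p^p\le K^p\operatorname{cost}(\omega)$.

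Hence the number $B=(1+\varepsilon)^pK^p\min_\omega\operatorname{cost}(\omega)$, which is computed without probes, satisfies
$$\operatorname{cost}(\omega^*)\le(1+\varepsilon)^pW^p\le B\le(1+\varepsilon)^{2p}K^pW^p.\tag{1}$$

### 4.2 The algorithm

**One iteration.** Given an allocation $\omega$ of cost at most $B$, apply Lemma 4.2 in every cluster of positive scale, obtaining $f_C,h_C,h'_C$. Match the remaining mass arbitrarily within each cluster, and call the resulting plan $\sigma$. For these fixed $h_C,h'_C$, define a linear function of allocations by
$$\Phi(\omega)=\sum_{C:\,\delta_C>0}\delta_C^p\Big[t^pZ_C+K^p\big(Z_C-\langle h_C,x_C\rangle-\langle h_C',y_C\rangle\big)\Big].$$

The mass in $f_C$ travels at most $t\delta_C$, and the rest travels at most $K\delta_C$. Lemma 4.2 therefore gives
$$w_p(\sigma)^p\le\Phi(\omega)+2K^pB/L.\tag{2}$$
Since $x^*_C$ can be sent to $y^*_C$ along close pairs, $\langle h_C,x_C^*\rangle+\langle h'_C,y_C^*\rangle\ge Z_C^*$. Thus
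$$\Phi(\omega^*)\le t^p(1+\varepsilon)^pW^p.\tag{3}$$

**Choosing the allocations.** Represent $\omega$ by the vector $\zeta$ with coordinates $\delta_C^px_C(a)/(2B)$ and $\delta_C^py_C(b)/(2B)$, over the clusters of positive scale. Its dimension is $N=\tilde O(n)$, and $\|\zeta\|_1=\operatorname{cost}(\omega)/B$.

Let $\mathcal Z$ be the convex set of these vectors with $\|\zeta\|_1\le1$. By (1), it contains the vector $\zeta^*$ of $\omega^*$. We can write $\Phi(\omega)=\langle\phi,\zeta\rangle$ with $\|\phi\|_\infty\le\Gamma:=B(t^p+K^p)$.

We run $I$ iterations, and let $\phi_i$ be the vector produced by iteration $i$. That iteration uses a point $\zeta_i\in\mathcal Z$ that minimizes
$$F_i(\zeta)=\eta\sum_{j<i}\langle\phi_j,\zeta\rangle+\sum_{u=1}^N\zeta(u)\ln\zeta(u),\qquad\eta=\frac1\Gamma\sqrt{\frac{\ln N}I},$$
to within an additive error $\kappa$. The output is the average of the $I$ plans.

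*Proof of Theorems 1.2 and 1.3.* On $\mathcal Z$, the entropy term is $1$-strongly convex in the $\ell_1$ norm and varies by at most $\ln N$. For any sequence $\phi_i$ with $\|\phi_i\|_\infty\le\Gamma$, the exact minimizers $\hat\zeta_i$ of $F_i$ therefore satisfy
$$\sum_{i=1}^I\langle\phi_i,\hat\zeta_i-\zeta^*\rangle\le\frac{\ln N}\eta+\eta I\Gamma^2.$$
This is the regret bound for follow-the-regularized-leader (Shalev-Shwartz, 2012, Theorem 2.11). Strong convexity also gives $\|\zeta_i-\hat\zeta_i\|_1\le\sqrt{2\kappa}$.

Combining these bounds with (2) and (3), the output $\bar\sigma$ satisfies
$$w_p(\bar\sigma)^p\le t^p(1+\varepsilon)^pW^p+\frac{2K^pB}L+2\Gamma\sqrt{\frac{\ln N}I}+\Gamma\sqrt{2\kappa}.$$
By (1), $B$ and $\Gamma$ are $\tilde O(W^p)$. So polylogarithmic values of $L$, $I$ and $1/\kappa$ make each of the last three terms at most $\varepsilon W^p$. Rescaling $\varepsilon$ gives factor $t+\varepsilon$.

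Each cluster receives at most $IL^3$ maximal-flow calls. We store an independent copy of its index for each call. Then the input of a call is independent of that call's randomness, and a union bound shows that all calls succeed with probability at least $1-1/n$.

The cluster sizes $m$ satisfy $\sum m=\tilde O(n)$ and $\sum m^2=\tilde O(n^2)$. The whole index therefore has $\tilde O(nr)$ bits. By Lemma 3.1, the number of probes is $\tilde O(n^2/r)$ for $t=1$ and $\tilde O(n^2/r^3+nr)$ for $t=3$. The latter is $\tilde O(n^2/r^3)$ when $r\le n^{1/4}$. This proves Theorem 1.2.

For Theorem 1.3, use Lemma 3.1(c) with $r=\lceil n^{1/3}\rceil$. The maximal flows take $\tilde O(n^{4/3})$ time in total. Appendix A.2 shows that the remaining work takes $n^{1+o(1)}$ time. $\square$

## 5 Conclusion

For fixed finite $p$, and polynomial spread and mass precision, the optimal index size plus probe count at factor $4+\varepsilon$ is $\tilde\Theta(n^{5/4})$.

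Several cases remain open. We have no matching upper bound for $p=\infty$, for factors of $5$ or more, or for factors in $(3,5)$ with index sizes strictly between $n^{5/4}$ and $n^{3/2}$. When running time is counted, the exponent for factors in $(3,5)$ lies between $5/4$ and $4/3$. Finally, the lower bound concerns computing a plan, and does not cover estimating the value $W_p$ alone.

## A Deferred Proofs

### A.1 Details from Section 3

*Proof of Lemma 3.3.* Let $e_c$ be the number of neighbors of $c$ in $S$, and let $E=\sum_ce_c$. Then $E\ge r|S|\ge4m$. Since $H$ has no $4$-cycle, the number of ordered sibling pairs in $S$ is
$$\sum_ce_c(e_c-1)\ge\frac{E^2}m-E\ge\frac{3E^2}{4m}\ge\frac{3r^2|S|^2}{4m}.$$
Dividing by $|S|$ proves the claim. $\square$

*Proof of Lemma 3.4.* If $\tau>m$, take $R=\varnothing$. Otherwise identify $Y$ with a subset of $\mathbb Z_P$, for a prime $m\le P\le2m$. Take an arithmetic progression of length $l=\lceil2P/\tau\rceil\le P$, with uniform starting point and uniform nonzero difference.

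It contains a given point with probability $l/P$. It contains two given points with probability $l(l-1)/(P(P-1))\le(l/P)^2$. So the size of its intersection with a fixed set of at least $\tau$ points has mean at least $2$ and variance at most its mean. By Chebyshev's inequality, the intersection is empty with probability at most $1/2$. Let $R$ consist of the points of $Y$ in $O(\log n)$ independent progressions. $\square$

*Proof of Lemma 3.1(c).* The graph $H$, the landmarks and the random sets can be constructed in polynomial time.

For the initial pushes, form a four-layer graph whose paths are the walks of at most three edges in $H$. Depth-first search that deletes dead ends performs all these pushes in $O(mr)$ time.

In each half of a stage, listing and testing the sets $R_b$ for $b\in T$ takes time $\tilde O(z+zm/\tau)=\tilde O(m+m^2/r^2)$. Step 3 takes $O(mr)$ time, if every adjacency list keeps a pointer that moves past the points no longer in $S$. The number of siblings of $a\in S$ is $\sum_{c\sim a}(e_c-1)$, so discarding also takes $O(mr)$ time.

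The final step takes $\tilde O(m+|S||\Lambda|)=\tilde O(m+m^2/r^2)$ time. $\square$

### A.2 Details from Section 4

*Proof of Lemma 4.1.* Pick a remaining point $v$, and let $B_i$ be the set of remaining points within distance $i\delta$ of $v$. The least $i\ge0$ with $|B_{i+1}|\le2|B_i|$ is at most $\log_2n$. Output $B_{i+1}$, remove $B_i$, and repeat.

Each cluster has diameter at most $K\delta$ and at most twice as many points as were removed. When the first endpoint of a close pair is removed, both endpoints lie in the cluster being output. $\square$

*Proof of Lemma 4.2.* Treat mass as divisible. Each portion of demand has a *price* in $\{0,\dots,L\}$, initially $0$, and may be owned by an equal portion of supply. Each point $a$ has a *level* $\ell(a)$, initially $0$.

At the start of a round, all unassigned supply is *bidding*. For $j=0,\dots,L-1$, do the following.

1. Compute a maximal $t$-flow from the bidding supply to the demand of price exactly $j$.
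2. Assign along this flow. The newly assigned supply stops bidding, and the demand it takes rises to price $j+1$. Displaced owners become unassigned and wait for the next round.
3. For each $a$ that still has bidding supply, set $\ell(a)\leftarrow\max\{\ell(a),j+1\}$.

Three properties hold throughout.

- If $(a,b)$ is close, all demand at $b$ has price at least $\ell(a)$. Indeed, if $a$ is still bidding after step $j$, then maximality in steps $0,\dots,j$ leaves no demand of price at most $j$ at $b$.
- If supply at $a$ owns demand of price $\pi$, then $\ell(a)\ge\pi-1$, because that supply was still bidding at step $\pi-1$.
- Unowned demand has price $0$.

Each portion of demand is taken at most $L$ times. So in one of the first $L^2$ rounds, at most $Z/L$ demand is taken. Stop after that round, and let $f$ be the current assignment. Set $h(a)=1-\ell(a)/L$. Let $h'(b)$ be the least price at $b$ divided by $L$, or $1$ if $y(b)=0$. The first property gives $h(a)+h'(b)\ge1$ for close pairs.

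By the second property, each unit of $f$ contributes at most $1+1/L$ to $\langle h,x\rangle+\langle h',y\rangle$. By the third, unowned demand contributes nothing. Unassigned supply is of two kinds. Supply that bid throughout the last round has $h=0$, and supply displaced in that round has mass at most $Z/L$. The total is at most $|f|+2Z/L$. $\square$

**Running time of the remaining steps.** Each maximal flow in a cluster $C$ creates $O(|C|)$ new portions of mass, so the auctions need $\tilde O(n)$ additional time.

It remains to compute $B$ and to minimize each $F_i$ to within $\kappa$. We use the following result: a minimum-cost flow on $E$ edges, with polynomially bounded integral data, can be computed with high probability in $E^{1+o(1)}$ time (Chen et al., 2022). Choose the scales so that the numbers $\delta^p$ have a common polynomially bounded denominator. One flow computation then gives $B$, and (1) shows $1/U\le B\le n^{O(1)}$.

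Cap every coordinate of $\zeta$ at $1$. Replace $u\ln u$ by its linear interpolant on breakpoints that consist of $0$ and a sequence from $n^{-2}$ to $1$ with ratios at most $1+\kappa$. The error is at most $n^{-2}+\kappa^2u$ per coordinate, and hence at most $\kappa/4$ on $\mathcal Z$ for small $\kappa$ and large $n$.

Each coordinate becomes polylogarithmically many parallel edges. We choose the breakpoints so that the capacities have a common polynomially bounded denominator, and round the slopes to inverse-polynomial precision. This leaves a minimum-cost flow problem on $\tilde O(n)$ edges, with objective $\tilde F$ and the single extra constraint $\operatorname{cost}(\omega)\le B$.

For $\vartheta\ge0$, let $\omega_\vartheta$ minimize $\tilde F+\vartheta\cdot\operatorname{cost}$ without this constraint. If $\omega_0$ has cost at most $B$, use it. Otherwise, note that some allocation has cost at most $B/2$, so $\omega_\vartheta$ has cost at most $B$ for a polynomially large $\vartheta$. Bisection with $O(\log n)$ flow computations finds $\vartheta_1<\vartheta_2$ with
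$$\operatorname{cost}(\omega_{\vartheta_1})>B\ge\operatorname{cost}(\omega_{\vartheta_2}),\qquad(\vartheta_2-\vartheta_1)B\le\kappa/4.$$
Take the convex combination of these two allocations that has cost $B$. Averaging their optimality inequalities shows that it is within $(\vartheta_2-\vartheta_1)B$ of the constrained minimum of $\tilde F$. Its error for $F_i$ is therefore at most $\kappa$, and the total time is $n^{1+o(1)}$.
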